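# Ruling Out Bankruptcy of a Long-Only Portfolio with One-Step Delay: A Sharp Threshold Between a Closed Form and coNP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh, Barmish and Gubner asked how their theory of all-time positivity extends from one asset to a portfolio traded with nonnegative feedback gains and a one-step delay. We prove that a closed-form test, derived from their distinguished path, is necessary and sufficient whenever no asset can lose more than the fraction $a^*=(3-\sqrt2)/4\approx0.3964$ in one period. This constant is optimal. For every rational $a\in(a^*,1)$ there is a rational $b>0$ such that, with all returns ranging over $[-a,b]$, the test fails already for two assets, and deciding all-time positivity for arbitrarily many assets is coNP-complete. For assets sharing a lower return bound, we obtain an exact criterion: the test must hold, and no subset sum of suitably scaled gains may lie in an explicit interval. We also determine which common return ranges give the closed form and which give coNP-completeness.

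## I. Introduction

A trader whose orders are executed late can go bankrupt while targeting an investment which would be harmless without the delay. For one asset with bounded but otherwise arbitrary returns, Hsieh, Barmish and Gubner [1] proved that bankruptcy is impossible when the feedback gain is below a threshold $\alpha_-$. They also proved that it occurs along one distinguished path when the gain exceeds a second threshold $\alpha_+$, which they conjectured to be exact. In [2], the same authors identified $\alpha_-$ as the limit for self-financed trading.

The paper [1] ends by asking for a theory covering several assets, and records one necessary condition, related to the oscillation theory in [3] and [4]. We know of no later published work on this question. Here we determine how far the distinguished-path method extends, and show that beyond that point no efficient exact test exists unless $\mathrm P=\mathrm{NP}$.

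Hardness results are familiar in robustness analysis; e.g., see [5]–[7]. In those results the dimension of the uncertain matrix grows. Below, the recurrence is scalar and of order two, and only the number of assets grows. Robust positivity with respect to initial conditions, a different question, is studied in [8].

We borrow three ideas. The distinguished path and the reduction to extreme paths come from [1]. The barrier inequality in Lemma 3.3 is a state-dependent form of Wall's chain sequences [9]. The use of PARTITION in robustness analysis follows [6].

**Problem Formulation:** A *portfolio* consists of $m$ assets. Asset $i$ has a feedback gain $\alpha_i>0$, zero gains being discarded, and returns satisfying
$$-a_i\le v_i(k)\le b_i,\qquad 0<a_i<1,\quad b_i>0.$$
In the notation of [1], $a_i=|v_{\min,i}|$ and $b_i=v_{\max,i}$. Any sequence of return vectors within these bounds is an *admissible path*. The account value starts from $X(0)=X(1)=X_0>0$ and, for $k\ge1$, satisfies
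$$X(k+1)=X(k)+\sum_{i=1}^m\alpha_i\bigl(1+v_i(k-1)\bigr)v_i(k)\,X(k-1).$$

**All-Time Positivity:** As in [1], *all-time positivity* means that $X(k)>0$ for every $k$ and every admissible path. In complexity statements, $m$ is part of the input and the data are rational numbers written in binary.

**Plan for the Remainder of the Paper:** Section II states three theorems. Section III collects the lemmas behind them, and Section IV contains all proofs. Section V gives examples which can be checked by hand, and Section VI lists open questions.

## II. Main Results

Along the *distinguished path*, every asset takes its largest return at stage $0$ and its smallest return thereafter. Then $X(2)=(1-p)X_0$, and $X(k+1)=X(k)-cX(k-1)$ for $k\ge2$, where
$$p\doteq\sum_i\alpha_ia_i(1+b_i),\qquad c\doteq\sum_i\alpha_ia_i(1-a_i).$$
For $c\le1/4$, the characteristic roots are $\lambda$ and $1-\lambda$, with
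$$\lambda\doteq\tfrac12\bigl(1+\sqrt{1-4c}\bigr)\in[\tfrac12,1).$$
Requiring positivity along this one path leads to the test
$$c\le\tfrac14\quad\text{and}\quad p\le\lambda.\tag{D}$$
The first inequality is the necessary condition noted in [1].

**Threshold Theorem:** *Let $a^*\doteq(3-\sqrt2)/4$.*

*(a) If $a_i\le a^*$ for all $i$, then, for any $m$ and any upper bounds $b_i$, all-time positivity holds if and only if (D) holds.*

*(b) For every rational $a\in(a^*,1)$, there is a rational $b>0$ with the following property. Among portfolios with $a_i=a$ and $b_i=b$ for all $i$, condition (D) is insufficient already for $m=2$, and deciding all-time positivity is coNP-complete.*

**Beyond the Threshold:** With several assets, the market has a second way to cause bankruptcy. It can divide the assets into two groups, let the groups rise and fall in opposite phase, and then let all of them fall. Whether this succeeds depends on the sizes of the groups. To measure these, define the *weights*
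$$w_i\doteq\alpha_i(a_i+b_i),\qquad w(S)\doteq\sum_{i\in S}w_i,\qquad W\doteq\sum_iw_i.$$
When all $a_i$ equal $a$ and (D) holds, put $\delta\doteq1-a/\lambda$ and $\mu\doteq(1+W)/2$. With $z_+\doteq\max\{z,0\}$, let
$$\Phi(x)\doteq p-\mu^2+x(W-x)+(\mu-\lambda-\delta x)_+^2.\tag{1}$$
This function is strictly concave by Lemma 3.2. Hence $J\doteq\{x:\Phi(x)>0\}$ is an open interval, possibly empty.

**Forbidden Interval Theorem:** *Suppose $a_i=a\in(0,1)$ for all $i$, with the $b_i$ arbitrary. Then all-time positivity holds if and only if (D) holds and*
$$w(S)\notin J\quad\text{for every }S\subseteq\{1,\dots,m\}.$$
*For such portfolios, deciding all-time positivity is in coNP.*

**Assets with a Common Range:** Suppose now that every asset has the range $[-a,b]$. The single-asset threshold of [1] can be written as
$$\alpha_+=\frac{\lambda_0(1-\lambda_0)}{a(1-a)},\qquad\lambda_0\doteq\max\Bigl\{\frac12,\frac{a+b}{1+b}\Bigr\}.$$
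Let
$$\psi(\lambda)\doteq\lambda-\frac{\lambda^2}{1+2\sqrt\lambda},$$
and call the pair $(a,b)$ *tame* if
$$\begin{cases}a+b\le8(1-a)^2(1-2a)&\text{when }b\le1-2a,\\ a\le\psi(\lambda_0)&\text{when }b>1-2a.\end{cases}$$

**Dichotomy Theorem:** *Fix $a\in(0,1)$ and $b>0$, and consider the portfolios with $a_i=a$ and $b_i=b$ for all $i$.*

*(a) If $(a,b)$ is tame, all-time positivity holds if and only if $\sum_i\alpha_i\le\alpha_+$.*

*(b) If $(a,b)$ is not tame, all-time positivity fails for some two-asset portfolio with $\alpha_1+\alpha_2<\alpha_+$. If, in addition, $a$ and $b$ are rational, deciding all-time positivity from the gains is coNP-complete.*

**Remarks:** By Lemma 3.2, neither $0$ nor $W$ lies in $J$. The case $m=1$ of the Forbidden Interval Theorem therefore gives the single-asset conjecture of [1] as a by-product.

The hardness is of the same weak kind as that of PARTITION. If the weights are integer multiples of a unit $h$, dynamic programming lists their subset sums in time polynomial in $m$ and $W/h$.

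## III. Preliminary Technical Results

**Extreme Paths:** The states up to $X(j)$ do not depend on the vector $v(j)$. The states $X(j+1)$ and $X(j+2)$ are affine in $v(j)$, and later coefficients do not involve it. Thus each $X(k)$ is affine in each $v(j)$. As in [1], it suffices to check positivity along *extreme paths*, on which every return equals one of its two bounds.

We describe an extreme path by the sets $S_k\doteq\{i:v_i(k)=b_i\}$. While the state is positive, the ratio $r(k)\doteq X(k)/X(k-1)$ satisfies
$$r(1)=1,\qquad r(k+1)=1-\frac{\beta(S_{k-1},S_k)}{r(k)},\tag{2}$$
where expanding the state equation gives
$$\beta(S,T)=c+\sum_{i\in S}a_iw_i-\sum_{i\in T}(1-a_i)w_i-\sum_{i\in S\cap T}(a_i+b_i)w_i.\tag{3}$$
Note also that $p=c+\sum_ia_iw_i$.

**Lemma 3.1 (Surviving a Crash):** *If all-time positivity holds, then (D) holds, and $\lambda\,r(k)\ge\beta(S_{k-1},\emptyset)$ along every extreme path for every $k\ge1$.*

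**Regular Triples:** The next lemmas concern three numbers $(a,\lambda,W)$, which need not come from a portfolio. From them we form
$$c=\lambda(1-\lambda),\qquad p=c+aW,\qquad\delta=1-a/\lambda,\qquad\mu=(1+W)/2,$$
and the function $\Phi$ in (1). The triple is *regular* if
$$0<a<\lambda,\qquad\tfrac12\le\lambda<1,\qquad W>0,\qquad p\le\min\{\lambda,W\}.$$
For a regular triple, $0<\delta<1$ and $p\le\mu$.

A portfolio with a common $a$ which satisfies (D) gives a regular triple, with the same $c$ and $p$ as before. Indeed, $a(1+b_i)<a+b_i$ gives $p<W$, and $\lambda(1-\lambda)=c<(1-a)p\le(1-a)\lambda$ gives $a<\lambda$.

Write $x'\doteq W-x$ and define
$$q_x(t)\doteq(t-x)(t-x')-t+p=(t-\mu)^2+p-\mu^2+xx'.$$
Then $q_x=q_{x'}$, and
$$\Phi(x)=\min_{t\le\lambda+\delta x}q_x(t),\tag{4}$$
$$q_x(t)=(p-x')-(1+x-t)(t-x').\tag{5}$$

**Lemma 3.2 (Shape of $\Phi$):** *For a regular triple, let $E\doteq\frac12-\lambda+\frac12(1-\delta)W$ and*
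$$\hat x\doteq\frac W2-\frac{\delta E_+}{1-\delta^2},\qquad M\doteq p-\frac{1+2W}{4}+\frac{E_+^2}{1-\delta^2}.$$

*(a) $\Phi(0)<0$ and $\Phi(W)<0$.*

*(b) $\Phi$ is strictly concave, $\Phi(\hat x)=M$, and $\Phi(x)\le M-(1-\delta^2)(x-\hat x)^2$ for all $x$. Moreover, $W/4<\hat x\le W/2$.*

*(c) If $\lambda=\frac12$, then $M\le0$ if and only if $aW\le2(1-a)(1-2a)$.*

*(d) If $p=\lambda$, then $M\le0$ if and only if $a\le\psi(\lambda)$.*

The next lemma is the main step. It turns the condition $\Phi\le0$, which concerns only alternation followed by a crash, into a bound valid along every path.

**Lemma 3.3 (Barrier):** *Let $(a,\lambda,W)$ be regular. Let $\mathcal W\subseteq[0,W]$ be closed under $x\mapsto x'$, and suppose $\Phi\le0$ on $\mathcal W$. Then there is a nondecreasing function $R:[0,W]\to(0,1]$ such that*
$$R(x)\bigl(1-R(y)\bigr)\ge B(x,y)\doteq c+ax-(1-a)y\tag{6}$$
*for all $x,y\in\mathcal W$ with $x+y\le W$.*

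**Lemma 3.4 (Comparison):** *Let $(a,\lambda,W)$ and $\mathcal W$ be as in Lemma 3.3. Consider a portfolio with $a_i\le a$ for all $i$ and $\sum_i\alpha_ia_i(1-a_i)=\lambda(1-\lambda)$. If every subset sum of the numbers $\tilde w_i\doteq a_iw_i/a$ belongs to $\mathcal W$, then all-time positivity holds.*

## IV. Proofs of Preliminary and Main Results

**Proof of Lemma 3.1:** Fix an extreme path and $k\ge1$. Replace $S_k,S_{k+1},\dots$ by $\emptyset$, which leaves $r(k)$ unchanged. For $j\ge k+1$, we then have $r(j+1)=1-c/r(j)$. All ratios are positive, so $r(j)>c$, and
$$r(j)-r(j+1)=\frac{r(j)^2-r(j)+c}{r(j)}.$$
Suppose that $c>1/4$, or that $c\le1/4$ and $r(k+1)<1-\lambda$. Then $r(j)$ decreases to a positive limit, which must be a root of $r^2-r+c$. This is impossible: in the first case there is no real root, and in the second the limit is below the smaller root.

Hence $c\le1/4$ and $r(k+1)\ge1-\lambda$. By (2), the latter says that $\lambda r(k)\ge\beta(S_{k-1},\emptyset)$. Taking $k=1$ and $S_0=\{1,\dots,m\}$ gives $p\le\lambda$. $\square$

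**Proof of Lemma 3.2:** By (4), both $\Phi(0)$ and $\Phi(W)$ are at most $q_0(\lambda)=(a-\lambda)W<0$. This proves (a).

For (b), the substitution $x=W/2-z$ gives
$$\Phi=p-\frac{1+2W}{4}-z^2+(E+\delta z)_+^2.$$
This function is continuously differentiable and piecewise quadratic, with second derivative at most $-2(1-\delta^2)$ on each piece. Its derivative vanishes at $z=\delta E_+/(1-\delta^2)$, where its value is $M$. Since $E\le(1-\delta)W/2$, this $z$ satisfies
$$0\le z\le\frac{\delta W}{2(1+\delta)}<\frac W4.$$

For (c), we have $\delta=1-2a$, $E=aW$ and $p=\frac14+aW$. The claim follows from
$$M=\frac{W}{4(1-a)}\bigl[aW-2(1-a)(1-2a)\bigr].$$

For (d), the equality $p=\lambda$ gives $aW=\lambda^2$. Thus $(1-\delta)W=\lambda$ and $E=(1-\lambda)/2$, and
$$\begin{aligned}4(1-\delta^2)M&=(4\lambda-1)(1-\delta^2)-2\lambda(1+\delta)+(1-\lambda)^2\\&=(\lambda-\delta)^2-4\lambda\delta^2\\&=\bigl[\lambda-(1+2\sqrt\lambda)\delta\bigr]\bigl[\lambda+(2\sqrt\lambda-1)\delta\bigr].\end{aligned}$$
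The second factor is positive. So $M\le0$ exactly when $\delta\ge\lambda/(1+2\sqrt\lambda)$, which is the inequality $a\le\psi(\lambda)$. $\square$

**Proof of Lemma 3.3:** We use the elementary relations
$$B(x,0)\le p,\qquad B(x,x')=p-x',\qquad B(x,y)\le p-y\ \text{ if }x+y\le W.$$
Define $R\doteq\max\{R_0,R_1,R_2\}$ on $[0,W]$, where
$$\begin{aligned}R_0(x)&\doteq\frac{c+ax}{\lambda}=1-\lambda+(1-\delta)x,\\ R_1(x)&\doteq\frac{p-x'}{1-R_0(x')}\ \text{ if }x'<p,\qquad R_1(x)\doteq0\ \text{ otherwise},\\ R_2(x)&\doteq\min\{1,\,1+x-\mu\}.\end{aligned}$$
The function $R_0$ is increasing, with values in $[1-\lambda,\,p/\lambda]\subseteq(0,1]$. For $0\le z<p$, we have
$$1-R_0(z)=\lambda-(1-\delta)z\ge p-z>0.$$
Moreover, the derivative of $(p-z)/(1-R_0(z))$ has the sign of $(1-\delta)p-\lambda<0$. Hence $R_1$ is nondecreasing, with values in $[0,1]$. It follows that $R$ is nondecreasing, with values in $(0,1]$.

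We first establish three inequalities for $x\in\mathcal W$:
$$R(x)\bigl(1-R_0(x')\bigr)\ge p-x',\tag{7}$$
$$R_2(x)(\mu-x')\ge p-x',\tag{8}$$
$$R(x)\,\mu\ge c+ax.\tag{9}$$
Inequality (7) follows from $R\ge R_1$ if $x'<p$, and is trivial otherwise.

If $R_2(x)=1$, then (8) follows from $\mu\ge p$. Otherwise it follows from (5) with $t=\mu$, because $q_x(\mu)\le\Phi(x)\le0$.

Inequality (9) follows from $R\ge R_0$ if $\mu\ge\lambda$, and from $\mu\ge p$ if $R_2(x)=1$. In the remaining case, $\frac12<\mu<\lambda$ and $R(x)\ge1+x-\mu$. The affine function
$$z\mapsto(1+z-\mu)\mu-c-az$$
equals $\mu(1-\mu)-\lambda(1-\lambda)\ge0$ at $z=0$, and equals $\mu^2-p\ge W-p\ge0$ at $z=W$. So it is nonnegative at $z=x$, which proves (9).

Now let $x,y\in\mathcal W$ with $x+y\le W$. If $y\ge p$, then $B(x,y)\le0$ and (6) holds. Assume therefore that $y<p$. There are three cases.

*Case 1: $R(y)=R_0(y)$.* Consider the affine function
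$$z\mapsto R(x)\bigl(1-R_0(z)\bigr)-B(x,z).$$
It is nonnegative at $z=0$ because $R\ge R_0$, and at $z=x'$ by (7). Since $0\le y\le x'$, it is nonnegative at $z=y$.

*Case 2: $R(y)=R_2(y)$.* Since $y<p\le\mu$, we have $1-R(y)=\mu-y$. The affine function
$$z\mapsto R(x)(\mu-z)-B(x,z)$$
is nonnegative at $z=0$ by (9). If $x'\le\mu$, it is nonnegative at $z=x'$ by (8). If $x'>\mu$, it is nonnegative at $z=\mu$, because $B(x,\mu)\le p-\mu\le0$. Since $0\le y\le\min\{x',\mu\}$, it is nonnegative at $z=y$.

*Case 3: $R(y)=R_1(y)>\max\{R_0(y),R_2(y)\}$.* Here $R_1(y)>0$, so $y'<p\le\mu$. Put $t\doteq\lambda+\delta y'$. Then $R_0(y')=1+y'-t$ and $t-y'>0$. By (8),
$$\frac{p-y'}{t-y'}=R_1(y)>R_2(y)\ge\frac{p-y'}{\mu-y'}.$$
Thus $t<\mu$, and (4) gives $q_y(t)=q_{y'}(t)=\Phi(y')\le0$. Applying (5) to $q_y$ and then to $q_{y'}$, we obtain
$$R_1(y)\le1+y-t\qquad\text{and}\qquad p-y\le R_0(y')(t-y).$$
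Together these give $R_0(y')(1-R(y))\ge p-y=B(y',y)$. Hence the affine function
$$z\mapsto R_0(z)\bigl(1-R(y)\bigr)-B(z,y)$$
is nonnegative at $z=y'$. Its slope is $a[(1-R(y))/\lambda-1]$, which is at most zero because $R(y)\ge1-\lambda$. So it is also nonnegative at $z=x\le y'$, and (6) follows from $R\ge R_0$. $\square$

**Proof of Lemma 3.4:** Take $R$ from Lemma 3.3 and fix an extreme path. We show by induction that $r(k)\ge R(\tilde w(S_{k-1}))$ for all $k\ge1$, which implies positivity. The case $k=1$ holds because $R\le1$.

For the induction step, put $x=\tilde w(S_{k-1}\setminus S_k)$ and $y=\tilde w(S_k)$. These are sums over disjoint sets, so $x,y\in\mathcal W$ and $x+y\le W$. Since $a_iw_i=a\tilde w_i$ and $(1-a_i)w_i\ge(1-a)\tilde w_i$, formula (3) gives $\beta(S_{k-1},S_k)\le B(x,y)$. Monotonicity of $R$ and the induction hypothesis give $R(x)\le r(k)$. Hence, by (6),
$$\beta(S_{k-1},S_k)\le r(k)\bigl(1-R(y)\bigr),$$
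and (2) yields $r(k+1)\ge R(y)$. $\square$

**Proof of Forbidden Interval Theorem:** Sufficiency is Lemma 3.4, with $\mathcal W$ the set of subset sums of the weights.

For necessity, assume all-time positivity. Then (D) holds by Lemma 3.1. Fix $S$ and put $x=w(S)$. By (4), it is enough to find $t\le\lambda+\delta x$ with $q_x(t)\le0$.

If $x\ge p$, take $t=x$. Then $q_x(t)=p-x\le0$, and $t\le\lambda+\delta x$ because $(1-\delta)x=ax/\lambda\le(p-c)/\lambda\le\lambda$.

If $x<p\le x'$, take $t=p\le\lambda$. Then $q_x(t)=(p-x)(p-x')\le0$.

Finally, suppose that $x<p$ and $x'<p$. Let $S_k$ be $S$ for even $k$ and the complement of $S$ for odd $k$. By (2) and (3), for $j\ge1$,
$$r(2j)=1-\frac{p-x'}{r(2j-1)},\qquad r(2j+1)=1-\frac{p-x}{r(2j)}.$$
Both maps are increasing on $(0,\infty)$, and $r(3)<1=r(1)$. So the odd and the even subsequences both decrease. By Lemma 3.1, their limits $r_o$ and $r_e$ satisfy
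$$r_o\ge\frac{c+ax}{\lambda}>0,\qquad r_e\ge\frac{c+ax'}{\lambda}>0.$$
In the limit, $r_o(1-r_e)=p-x'$ and $r_e(1-r_o)=p-x$. Subtraction gives $r_o-r_e=x-x'$. Take $t=1+x-r_o$. Then $t-x'=1-r_e$, so $q_x(t)=0$ by (5). The lower bound on $r_o$ says exactly that $t\le\lambda+\delta x$.

It remains to show membership in coNP. Failure of positivity is certified by failure of (D) or by a set $S$ with $\Phi(w(S))>0$. Once $c$, $p$, $W$ and $w(S)$ are computed, each check takes a bounded number of arithmetic operations and sign tests on rationals or in the real field $\mathbb Q(\sqrt{1-4c})$. These take polynomial time. $\square$

**Proof of Dichotomy Theorem:** With $\alpha\doteq\sum_i\alpha_i$, we have $c=\alpha a(1-a)$ and $p=c(1+b)/(1-a)$. For $c\le1/4$, the inequality $p\le\lambda$ thus reads $\lambda\ge(a+b)/(1+b)$. Therefore (D) is equivalent to $\alpha\le\alpha_+$. The totals $\alpha\in(0,\alpha_+]$ correspond one-to-one to the values $\lambda\in[\lambda_0,1)$, with
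$$W=W(\lambda)=\frac{(a+b)\lambda(1-\lambda)}{a(1-a)}.$$
Write $M(\lambda)$ for the resulting value of $M$.

Consider $\alpha=\alpha_+$, so that $\lambda=\lambda_0$. If $b\le1-2a$, then $\lambda=\frac12$ and $aW=(a+b)/(4(1-a))$. Otherwise $p=\lambda$. By parts (c) and (d) of Lemma 3.2, the pair $(a,b)$ is tame if and only if $M(\lambda_0)\le0$.

To prove (a), note that $J$ is empty when $\alpha=\alpha_+$, so every portfolio with this total is all-time positive. If $\alpha<\alpha_+$, append an asset with gain $\alpha_+-\alpha$. Holding its return at zero reproduces every trajectory of the original portfolio, which is therefore all-time positive too. Necessity follows from Lemma 3.1.

To prove (b), assume $M(\lambda_0)>0$. On $[\lambda_0,1]$ we have $1-\delta^2\ge1-\delta\ge a$. Hence the formula for $M(\lambda)$ defines a Lipschitz function on this closed interval, and $M(1)=-1/4$. For $\lambda$ slightly above $\lambda_0$, we still have $M(\lambda)>0$. The portfolio with the two weights $\hat x$ and $W-\hat x$ then has total gain below $\alpha_+$, and it is not all-time positive because $\hat x\in J$.

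Now let $a$ and $b$ be rational. We reduce from the NP-complete problem PARTITION [10]: given positive integers $n_1,\dots,n_\ell$ with sum $2N$, decide whether some subset of them has sum $N$.

*Step 1: A short forbidden interval.* Since $M(1)<0$, there is a rational $W_0>0$, depending only on $a$ and $b$, such that $W(\lambda)\ge W_0$ whenever $M(\lambda)>0$. Put
$$\varepsilon\doteq\frac{W_0}{8(N+1)^2}.$$
Bisect $[\lambda_0,1]$ repeatedly, keeping $M>0$ at the left endpoint and $M\le0$ at the right endpoint. All values computed are rational. By the Lipschitz property, after $O(\log(N+1))$ steps the left endpoint $\lambda$ satisfies $0<M(\lambda)\le a\varepsilon^2$. Fix this $\lambda$, together with the corresponding rational numbers $W$ and $\hat x$. By Lemma 3.2(b),
$$\hat x\in J\subseteq(\hat x-\varepsilon,\hat x+\varepsilon).\tag{10}$$

*Step 2: The portfolio.* Let $g\doteq W-2\hat x\ge0$. Set $\eta=\varepsilon$ if $g\ge(N+1)\varepsilon$, and $\eta=(N+2)\varepsilon$ otherwise. In both cases,
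$$|\eta j|\ge\varepsilon\quad\text{and}\quad|g+\eta j|\ge\varepsilon\qquad\text{for integers }j\text{ with }0<|j|\le N,\tag{11}$$
$$2\eta N+\varepsilon\le2(N+1)^2\varepsilon\le W/4<\hat x\le W-\hat x.\tag{12}$$
Take $m=\ell+2$ assets with gains $\alpha_i=w_i/(a+b)$, where
$$w_i=\eta n_i\ \ (i\le\ell),\qquad w_{\ell+1}=\hat x-\eta N,\qquad w_{\ell+2}=W-\hat x-\eta N.$$
These weights are positive by (12), and they sum to $W$. So the portfolio has the chosen value of $\lambda$ and satisfies (D). It is computed in polynomial time.

*Step 3: Correctness.* Suppose a subset of the $n_i$ has sum $N$. Adding asset $\ell+1$ to it gives a set of weight $\hat x\in J$, so all-time positivity fails.

Suppose instead that there is no such subset. Given $S$, put $j=\sum_{i\in S,\,i\le\ell}n_i-N$, so that $0<|j|\le N$. If $S$ contains exactly one of the last two assets, then $w(S)-\hat x$ equals $\eta j$ or $g+\eta j$. If it contains neither, then $w(S)\le2\eta N$. If it contains both, then $w(S)\ge W-2\eta N$. In every case, (11) and (12) give $|w(S)-\hat x|\ge\varepsilon$. By (10) and the Forbidden Interval Theorem, all-time positivity holds.

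Thus the problem is coNP-hard. Membership in coNP was proved above. $\square$

**Proof of Threshold Theorem:** In (a), necessity is Lemma 3.1. For sufficiency, assume (D), let $\lambda$ be the portfolio's value, and consider the triple $(a^*,\lambda,\lambda^2/a^*)$. The value of $p$ for this triple is $\lambda$, and the triple is regular because $a^*<\frac12\le\lambda$.

The function $\psi$ is increasing on $[\frac12,1]$, since the derivative of $\lambda^2/(1+2\sqrt\lambda)$ is less than $2\lambda/(1+2\sqrt\lambda)<1$. Hence
$$\psi(\lambda)\ge\psi(\tfrac12)=\frac12-\frac{\sqrt2-1}{4}=a^*.$$
By parts (b) and (d) of Lemma 3.2, the function $\Phi$ of this triple is nowhere positive. We may therefore take $\mathcal W=[0,\lambda^2/a^*]$. This interval contains every subset sum of the numbers $\tilde w_i=a_iw_i/a^*$, because (D) gives $\sum_ia_iw_i\le\lambda-c=\lambda^2$. Lemma 3.4 now yields all-time positivity.

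For (b), by the Dichotomy Theorem it suffices to find a rational $b>0$ for which $(a,b)$ is not tame. If $a<\frac12$, take $b=1-2a$. Tameness then reads $16a^2-24a+7\ge0$. This is false, because $a$ lies strictly between the roots $(3\pm\sqrt2)/4$. If $a\ge\frac12$, then $\psi(\lambda_0)\to\psi(a)<a$ as $b\to0$, so any sufficiently small rational $b>0$ works. $\square$

## V. Illustrative Examples

**Equal Gains Just Above the Threshold:** Let all returns range over $[-0.4,\,0.2]$, and let the total gain be $\alpha_+=25/24$. Then $c=\frac14$, $p=\lambda=\frac12$, $W=\frac58$ and $\delta=\frac15$. On $[0,W]$, formula (1) becomes
$$\Phi(x)=-\frac{24}{25}\Bigl(x-\frac W3\Bigr)\Bigl(x-\frac W2\Bigr).$$
Bankruptcy is thus possible exactly when some group of assets carries strictly between one third and one half of the total gain. In particular, a portfolio of $m$ equal gains is all-time positive if and only if
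$$m\in\{1,2,3,4,6\}.$$

To see the failure for $m=5$ directly, let two of the assets rise at even stages and the other three at odd stages. The ratios $r(2),\dots,r(5)$ are $\frac78,\frac57,\frac{33}{40},\frac{23}{33}$. The last is below the value $\frac7{10}$ required by Lemma 3.1, so a crash beginning at stage $5$ ends in bankruptcy.

The example also shows that the set of safe gains need not be convex. For two assets, the proportions $1:2$ and $1:1$ are safe, but every proportion strictly between them is unsafe.

**The Two Ranges Simulated in [1]:** For the range $[-0.3,\,0.2]$, the Threshold Theorem applies. Any number of assets can be traded safely exactly when the total gain is at most $\alpha_+\approx1.1905$.

The range $[-0.8,\,0.9]$ is not tame, since $\psi(17/19)\approx0.618<0.8$. Its portfolio problem is therefore coNP-complete. Here even the sufficient bound $\alpha_-\approx0.5263$ of [1] does not carry over to the total gain. With $\alpha_1=\alpha_2=0.25$ and the two assets in opposite phase, the state equation is $X(k+1)=X(k)-0.335X(k-1)$, which gives $X(5)=-0.003325X_0$.

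## VI. Conclusion and Future Work

For the portfolio equation of [1], the distinguished path decides all-time positivity whenever one-period losses are capped at $(3-\sqrt2)/4$. Under any larger cap, it no longer does so, and the decision problem is coNP-hard. When the assets share a lower return bound, the only further obstruction is a subset sum in the forbidden interval.

Two questions remain open. First, when the $a_i$ are unequal and some exceed $a^*$, our hardness result applies to the general problem, but we have proved neither an explicit criterion nor membership in coNP. Second, our barrier relies on the recurrence having order two. It would be of interest to find the counterpart of $a^*$ for longer delays.
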